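# Estimating conditional means under missingness-not-at-random with many incomplete auxiliary variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Mathur et al. showed that incomplete auxiliary variables typically cannot restore missingness at random (MAR). They also showed that in two common cases their functional $\mu_{\rm MIA}$ for $E[Y\mid X]$ dominates the MAR functional $\mu_{\rm MAR}$. Those results fix the set of auxiliaries. We ask what happens as their number $d$ grows, and find broad classes in which both conclusions reverse.

For exchangeable auxiliaries, which may be missing not at random (MNAR), we obtain the limit of $\mu_{\rm MAR}$. It is the MAR functional with one *complete* auxiliary, namely the individual's long-run distribution of observed auxiliary values. If that variable would restore MAR, the data become indistinguishable from MAR data with the correct distribution of $(X,Y)$. In contrast, $\mu_{\rm MIA}$ comes to describe only the most cooperative respondents. When the limiting form of either MIA condition holds, $\mu_{\rm MAR}$ dominates $\mu_{\rm MIA}$ in the limit.

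For non-exchangeable auxiliaries that measure a latent cause of missingness, the bias of $\mu_{\rm MAR}$ is $O(1/d)$, whatever the distribution of that cause. This order is sharp, even for complete auxiliaries.

## 1. Introduction

Auxiliary variables are added to an analysis in the hope that they explain why data are missing. They are often incomplete themselves, and this can bias MAR-based estimators [2].

Mathur, Seaman, Zhang, McGrath and Shpitser [1] studied this problem for a conditional mean. Under positivity and restrictions on context-specific independence, they showed that incomplete auxiliaries cannot turn MNAR into MAR. They proposed marginalization over incomplete auxiliaries (MIA) as an alternative. When $Y$ is the only incomplete analysis variable, or every auxiliary is incomplete, they found that $\mu_{\rm MIA}$ *dominates* $\mu_{\rm MAR}$: apart from edge cases, it is correct on a strictly larger set of MNAR distributions.

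Domination records only whether a bias is exactly zero, and one of their simulations suggests that more is happening. With ten correlated auxiliaries, MAR-based imputation had intercept bias of at most 0.02 in every data-generating model (DGM) at the largest sample size. In the three DGMs violating MIA's conditions, MIA had biases of 0.53, 0.11 and 0.71. This suggests a question: **can many incomplete auxiliaries do together what no fixed set of them can?**

It is familiar that many proxies can reveal a latent variable, but that does not answer the question. The MAR functional fits an unrestricted joint distribution under a false assumption, and the complete cases that anchor the fit can be exponentially rare. Indeed, we give an example in which the observed auxiliaries reveal the cause of missingness with probability tending to one, yet remove none of the bias in the limit.

We make two contributions. First, for exchangeable auxiliaries, we show that MAR is restored in the limit and that the domination reverses (Theorems 1–3). No parametric or smoothness assumptions are needed. Second, for heterogeneous auxiliaries, we find the sharp order of the bias (Theorem 4 and Proposition 1).

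Sections 2 and 3 introduce the setting and the functionals. Section 4 states the results, Section 5 treats estimation, and Section 6 discusses related work. The Supplement contains the proofs.

## 2. Preliminaries

### 2.1. Notation

All measured variables take finitely many values, and at least two. The analysis variables are $V=(X,Y)$, with missingness pattern $S$ and observed part $V_S$. The auxiliaries are $W=(W_1,\dots,W_d)$, with response indicators $R_W=(R_1,\dots,R_d)$ and observed part $W_{\rm obs}$.

Put $L=(V,W)$ and $R=(S,R_W)$. An individual's *record* is $(R,L_R)$, and its law is $P_d$. A pattern with nothing missing is written $\mathbf 1$. For a mass function $q$, expressions such as $q(l_r)$ and $q_V$ denote margins. Distances between laws are in total variation, written $\|\cdot\|$.

A *MAR mechanism* is a kernel $m(r\mid l)$ that, for each $r$, depends on $l$ only through $l_r$. A *MAR pair* $(p,m)$ has record law $p(l_r)\,m(r\mid l_r)$.

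### 2.2. Assumptions on the data-generating model

**Assumption 1 (Exchangeability).** The auxiliaries are the first $d$ terms of an infinite sequence, each with $K$ levels. The law of $(V,S,(W_j,R_j)_{j\ge1})$ is invariant under finite permutations of the indices $j$.

By de Finetti's theorem, the pairs $(W_j,R_j)$ are iid given $(V,S)$ and their limiting empirical distribution. Two features of that distribution matter:

- $\rho$, the individual's long-run response rate;
- $\Theta$, the individual's long-run distribution of *observed* auxiliary values.

The joint law of $(V,S,\Theta,\rho)$ is unrestricted. An auxiliary may also censor itself, meaning that $W_j$ and $R_j$ may be dependent under the limiting distribution.

**Assumption 2 (Positivity).** We have $\rho>0$ almost surely. For almost every $\theta$, the law of $(S,V_S)$ given $\Theta=\theta$ is the record law of a MAR pair $(g_\theta,m_\theta)$ on $V$, measurable in $\theta$, with $m_\theta(\mathbf 1\mid v)>0$ for all $v$.

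This does not require the true mechanism to be MAR. It holds whenever $\rho>0$ and $P(V=v,S=\mathbf 1\mid\Theta)>0$ for all $v$ (Section 3). If $V$ really is MAR given $\Theta$, with positive complete-case probabilities, then $g_\theta$ can be taken to be the true conditional law of $V$.

For the rate of convergence, we replace both assumptions by the following one.

**Assumption 3 (Latent trait).** There is a variable $Z\in\mathcal Z\subset\mathbb R^k$ given which $V,S,(W_1,R_1),\dots,(W_d,R_d)$ are mutually independent. Given $Z=z$, let $g_z$ and $\pi_z$ be the laws of $V$ and $S$, let $\rho_j(z)=P(R_j=1\mid z)$, and let $\theta_{j,z}$ be the law of $W_j$ given $R_j=1$. For some $c\in(0,1)$, with $|\cdot|$ the Euclidean norm:

1. $g_z(v)$, $\pi_z(\mathbf 1)$, $\rho_j(z)$ and $\theta_{j,z}(w)$ are all at least $c$;
2. $g_z$, $\pi_z$ and each $\theta_{j,z}$ are $(1/c)$-Lipschitz in $z$;
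3. $d^{-1}\sum_j|\theta_{j,z}-\theta_{j,z'}|^2\ge c\,|z-z'|^2$ for all $z,z'\in\mathcal Z$.

The law of $Z$ is arbitrary, the functions $\rho_j$ need not be continuous, and self-censoring is again allowed.

## 3. The MAR and MIA functionals

A *MAR fit* of a record law $P$ is any mass function $q$ maximizing the ignorable log-likelihood $E_P\log q(L_R)$. We set $\mu_{\rm MAR}(x)=E_q[Y\mid X=x]$. Differentiating along $(1-t)q+tp$ gives

$$E_P\big[p(L_R)/q(L_R)\big]\le1\quad\text{for every mass function }p. \tag{1}$$

If every value of $L$ occurs among complete cases, then $q$ is positive and unique, and the Lagrange condition is

$$\sum_r P(r,l_r)/q(l_r)=1\quad\text{for every }l. \tag{2}$$

Hence $m(r\mid l_r)=P(r,l_r)/q(l_r)$ is a MAR mechanism, and $(q,m)$ reproduces $P$ [3, 4]. Weighting complete cases by the inverse of $1-\sum_{r\ne\mathbf 1}m(r\mid l_r)$, as in [5], returns $q$. The proofs in [1] insert the true pattern probabilities into this weight. Under MNAR those are not determined by the observed data, so we use the fitted ones.

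When $X$ is complete, the functional proposed in [1] is

$$\mu_{\rm MIA}(x)=E\big[\,E[Y\mid X,W,R_W=\mathbf 1,R_Y=1]\ \big|\ X=x,\,R_W=\mathbf 1\big].$$

Two conditions together suffice for it to be correct. The first, (C1-MIA), says that the inner regression equals $E[Y\mid X,W]$. The second, (C2-MIA), says that $E[Y\mid X,W]$ does not involve any auxiliary that is associated with $R_W$ given $X$.

## 4. Main results

### 4.1. Many incomplete auxiliaries act as one complete auxiliary

Let $p_d^\circ$ be the law of $(V,W)$ obtained by drawing $\Theta$ and then, independently, $V$ from $g_\Theta$ and each $W_j$ from $\Theta$. Its $V$-margin is $q_\infty=E[g_\Theta]$. This is what a MAR analysis would return if $\Theta$ were recorded for everyone.

**Theorem 1.** Suppose Assumptions 1 and 2 hold, and let $d\to\infty$.

(a) There are MAR mechanisms $m_d$ such that the record law of $(p_d^\circ,m_d)$ is within $o(1)$ of $P_d$.

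(b) Let $q_d$ be any MAR fit of $P_d$, or of any record law within $o(1)$ of $P_d$. Then the $V$-margin of $q_d$ converges to $q_\infty$.

If $V$ is MAR given $\Theta$, then $q_\infty$ is the true law of $V$. So $\mu_{\rm MAR}\to E[Y\mid X]$, even when every predictor is incomplete. If the auxiliaries also do not censor themselves, then $p_d^\circ$ is the true joint law of $(V,W)$.

### 4.2. A key case in which $\mu_{\rm MAR}$ dominates $\mu_{\rm MIA}$ in the limit

In this subsection, Assumption 1 holds, $X$ is complete, and both $\rho$ and $P(R_Y=1\mid X,\Theta,\rho)$ are almost surely positive. With $Y$ and the auxiliaries incomplete, both domination cases of [1] apply.

**Theorem 2.** As $d\to\infty$,

$$\mu_{\rm MAR}(x)\to E\big[\,E[Y\mid X,\Theta,R_Y=1]\ \big|\ X=x\big].$$

If, given $X=x$, the rate $\rho$ has a largest value $\rho^*$ that occurs with positive probability, then

$$\mu_{\rm MIA}(x)\to E\big[\,E[Y\mid X,\Theta,\rho=\rho^*,R_Y=1]\ \big|\ X=x,\ \rho=\rho^*\big].$$

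Thus MIA ends up describing only the individuals with the highest response rate, however slightly that rate exceeds the others. Consider these limiting counterparts of the MIA conditions:

- **(L1)** $E[Y\mid X,\Theta,R_Y=1]=E[Y\mid X,\Theta]$.
- **(L2)** $\rho$ is independent of $(Y,R_Y,\Theta)$ given $X$.

Without self-censoring, (L1) follows if $Y$ and $R_Y$ are independent given $X$ and the whole sequence of auxiliaries. Condition (L2) holds when auxiliaries are missing completely at random within strata of $X$, a design suggested in [1] for securing (C2-MIA). Call a functional *correct in the limit* if it converges to $E[Y\mid X]$.

**Theorem 3.** Among DGMs satisfying (L1) or (L2), $\mu_{\rm MAR}$ is correct in the limit on a strict superset of those for which $\mu_{\rm MIA}$ is. Under (L2) the two have the same limit. Under (L1), $\mu_{\rm MAR}$ is always correct in the limit.

**Example 1.** Let $X=\emptyset$ and let $Z$ be uniform on $[1/4,3/4]$. Given $Z$, draw $Y$, every $W_j$ and every $R_j$ from $\mathrm{Bern}(Z)$, and draw $R_Y$ from $\mathrm{Bern}\{Z/(1+Z)\}$, all independently.

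Every pattern can occur, and any two of these binary variables are positively correlated given any values of any others. So for each $d$ this DGM is MNAR and meets the positivity and context-specific independence assumptions of [1]. Nevertheless,

$$\mu_{\rm MAR}\to E[Y]=1/2,\qquad \mu_{\rm MIA}\to3/4.$$

Ignoring the auxiliaries altogether gives $E[Y\mid R_Y=1]\approx0.529$.

### 4.3. The order of the bias

**Theorem 4.** Under Assumption 3, the MAR fit $q$ and the true law $p$ satisfy

$$\|q_V-p_V\|\le C/d,\qquad \big|\mu_{\rm MAR}(x)-E[Y\mid X=x]\big|\le C\max|Y|/d,$$

where $C$ depends only on $c$ and $k$.

The likelihood separates over strata of any complete variables, so the theorem can also be applied stratum by stratum. A matching lower bound comes from a response model for which the bias is a weighted squared error.

**Proposition 1.** Let $V=Y$ be binary, and suppose every value of $L$ occurs among complete cases. Suppose $Y$, $R_Y$ and $(W,R_W)$ are mutually independent given some variable $Z$, with $P(Y=1\mid Z)=\gamma$ and $P(R_Y=1\mid Z)=\gamma/(1+\gamma)$. Put $\hat\gamma=q(Y=1\mid W_{\rm obs})$. Then

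$$\mu_{\rm MAR}-E[Y]=E\left[\frac{(\hat\gamma-\gamma)^2}{(1+\gamma)\hat\gamma}\right]\ \ge\ \tfrac12\,E\big[\operatorname{Var}(\gamma\mid R_W,W_{\rm obs})\big].$$

In Example 1 this is at least $1/(43d+632)$. The same bound holds if the auxiliaries are made complete.

So in Example 1, $\mu_{\rm MAR}$ is incorrect for every $d$, with bias of exact order $1/d$. The MNAR missingness of the auxiliaries changes that bias by at most a constant factor.

### 4.4. Practical considerations

*Composite scores.* In the ten-auxiliary simulations of [1], the auxiliaries affect $V$ and $S$ through composite scores. Theorem 1(b) covers exchangeable analogues without self-censoring. If $(V,S)$ is drawn from a kernel that is continuous in the empirical distribution of $W_1,\dots,W_d$, then replacing that distribution by $\Theta$ changes the joint law by $o(1)$.

*Redundancy is needed.* In Proposition 1, take $Z=W$ and let the auxiliaries be missing completely at random, so that MIA is correct. If $\gamma$ depends only on $W_1$, and $W_1$ is independent of the other auxiliaries, the bias of $\mu_{\rm MAR}$ is at least $P(R_1=0)\operatorname{Var}(\gamma)/2$ for every $d$.

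*Recovering the cause of missingness is not enough.* One might try to explain our results by saying that MAR nearly holds. In one natural sense of "nearly", that argument fails.

**Proposition 2.** There are DGMs with $X=\emptyset$ and $d\to\infty$ binary auxiliaries, each observed with conditional probability at least $1/4$, that have both of the following properties.

1. With probability tending to one, the observed values determine the only cause of missingness. The pattern then carries no further information about the missing values.
2. $E[Y]=1/2$, but for any MAR fits, $\mu_{\rm MAR}\to E[Y\mid R_Y=1]=5/8$.

## 5. Estimation

Under exchangeability, the limit in Theorem 1 can be estimated without complete cases. Given $n$ iid records, let $\hat q$ maximize the sample ignorable likelihood over laws that are symmetric in the auxiliaries. This is a concave maximization with $O(d^{K-1})$ parameters.

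**Corollary 1.** Under Assumptions 1 and 2, if $d\to\infty$ and $n/d^K\to\infty$, then $\hat q_V\to q_\infty$ in probability.

By comparison, MIA uses only individuals with $R_W=\mathbf 1$. If $\rho$ is bounded away from one, seeing any such individual with non-vanishing probability requires $n$ exponential in $d$.

## 6. Discussion

### 6.1. Summary and implications for analyzing MNAR data

Which functional is safer depends on the kind of auxiliary information available. With a few irreplaceable auxiliaries that are missing by design, MIA can be exact while the MAR functional stays biased. With a long battery of related items, the MAR functional can improve as items are added, while MIA selects an increasingly unusual subpopulation. Knowing which variables are incomplete does not distinguish these situations.

### 6.2. Connections to previous literature

The closest work is [1], whose results concern fixed $d$ and are compatible with ours. Morikawa, Kano and Sugasawa [6], building on a normalization condition of Kano, characterize when an MNAR law has an exact MAR counterpart with the same complete-data distribution. Zou et al. [7] bound the error of ignorable maximum likelihood in terms of the departure from that condition. Both papers concern a fixed set of variables. Theorem 1(a) constructs approximate counterparts, using sequential mechanisms in the spirit of Robins and Gill [4].

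Latent-trait models for nonresponse are standard in psychometrics, where the cost of ignoring the mechanism has been examined by simulation in parametric models [8]. Kallus, Mao and Udell [9] use many noisy, incomplete covariates to recover confounders by fitting a low-rank model. The functional studied here is given no latent structure. To our knowledge, its limit and rate are new. Proposition 2 is related to Jaeger's distinction [10] between MAR on the support of the data and MAR everywhere.

The proofs borrow three devices: the bounded likelihood ratio for convex models [11], control of selection effects by mutual information [12], and the prior-mass bound for Bayes mixtures [13].

### 6.3. Limitations

The results concern discrete variables and saturated models. They do not cover misspecified parametric imputation. Theorem 4 is a population statement, and we have not made its constant explicit.

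The reversal also does not extend to all exchangeable DGMs, because $\Theta$ can be a collider. Let $Y\sim\mathrm{Bern}(1/2)$, let $\rho$ be independently uniform on $\{1/4,3/4\}$, and let $R_Y\sim\mathrm{Bern}(\rho)$. Let $\Theta$ take one value when $(Y,\rho)=(0,1/4)$ and a second value otherwise. Theorem 2 then gives $\mu_{\rm MIA}\to1/2$ and $\mu_{\rm MAR}\to3/7$.

# Supplement

## S1. Theoretical preliminaries

**Lemma S1 (Stability of the MAR fit).** Let $m$ be the average of finitely many MAR mechanisms $m_\sigma$. Suppose that under $m_\sigma$, the auxiliaries in a fixed set $A_\sigma$ are always observed, and the probability that $S=\mathbf 1$ is a function $\omega_\sigma(v,w_{A_\sigma})$. Let $P$ be within $\delta$ of the record law of $(p,m)$. Then for every MAR fit $q$ of $P$ and every $t>0$,

$$\|q_V-p_V\|\le \operatorname{ave}_\sigma\, p\{\omega_\sigma<t\}+\sqrt{2\delta}/t.$$

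*Proof.* Let $P'$ and $Q'$ be the record laws of $(p,m)$ and $(q,m)$. Put $f=2p(l_r)/\{p(l_r)+q(l_r)\}\in[0,2]$, with $0/0=0$. Since $2x/(1+x)\le(1+x)/2$, inequality (1) gives $E_Pf\le1$. Therefore

$$1+2\delta\ \ge\ E_{P'}f=1+\frac12\sum\frac{(P'-Q')^2}{P'+Q'}\ \ge\ 1+\|P'-Q'\|^2,$$

where the last step is Cauchy–Schwarz.

The distance $\|P'-Q'\|=\sum_{r,l_r} m(r\mid l_r)\{p(l_r)-q(l_r)\}_+$ is linear in $m$. So it is the average of the corresponding distances $\tau_\sigma$ under $m_\sigma$. Under $m_\sigma$, the events $\{S=\mathbf 1,V=v,W_{A_\sigma}=u\}$ are disjoint and determined by the record. Hence

$$\tau_\sigma\ge\sum_{v,u}\omega_\sigma(v,u)\{p(v,u)-q(v,u)\}_+ .$$

It follows that $\|q_V-p_V\|\le\sum_{v,u}\{p(v,u)-q(v,u)\}_+\le p\{\omega_\sigma<t\}+\tau_\sigma/t$. Averaging over $\sigma$ completes the proof. ∎

## S2. Proofs of theoretical results

### S2.1. Theorem 1 and Corollary 1: Restoration of MAR

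**Step 1: Representing the record.** Write $D=(S,V_S)$ and give $(D,\Theta,\rho)$ its true law. Given these, independently draw $N\sim\mathrm{Bin}(d,\rho)$, an iid sequence $U_1,U_2,\dots$ from $\Theta$, and a uniform permutation $\sigma$ of $\{1,\dots,d\}$. Then $P_d$ is the law of the record that shows $D$, and shows $U_i$ in position $\sigma(i)$ for $i\le N$.

Fix an integer $n_0$, and fix $\eta>0$ such that $\rho$ has no atom at a multiple of $\eta$. Take $d\ge\max(n_0,1/\eta)$ and put

$$B=\lfloor N/(\eta d)\rfloor,\qquad B_\infty=\lfloor\rho/\eta\rfloor,\qquad a_b=\min(d,\lceil b\eta d\rceil).$$

Then $a_B\le N\le a_{B+1}$, and $P(B\ne B_\infty)\to0$.

**Step 2: Constructing a MAR mechanism.** Define

$$\kappa_\theta(s,b\mid v_s)=m_\theta(s\mid v_s)\,P\{B_\infty=b\mid D=(s,v_s),\Theta=\theta\},\qquad \bar\kappa=E[\kappa_\Theta\mid U_{1:n_0}].$$

Choose versions so that both are mass functions in $(s,b)$ for every $v$. Given $\sigma$ and full data $(V,W)$, set $U_i=W_{\sigma(i)}$ and let $m_\sigma$ act as follows.

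1. Draw $(S,B)$ from $\bar\kappa$.
2. Draw $N$ from its conditional law in Step 1 given $(D,B,U_{1:a_B})$. Set $N=a_B$ if that law is undefined.
3. Reveal $V_S$ and $U_{1:\max(N,n_0)}$.

Since $N\ge a_B$, the probability of each pattern involves only values revealed by that pattern. So $m_\sigma$ is MAR. Let $m_d$ be the average over $\sigma$, and apply it to $p_d^\circ$.

**Step 3: The error in the first draw.** In Step 1, the probability of $D=(s,v_s)$ and $B_\infty=b$ given $(\Theta,U_{1:d})$ is $g_\Theta(v_s)\kappa_\Theta(s,b\mid v_s)$. In Step 2, the corresponding probability for $(D,B)$ is $g_\Theta(v_s)\bar\kappa(s,b\mid v_s)$. So the two laws of $(D,B,U_{1:d})$ differ by at most $P(B\ne B_\infty)+\varepsilon(n_0,\eta)$, where

$$\varepsilon(n_0,\eta)=E\sum_{s,v_s,b}|\kappa_\Theta-\bar\kappa|.$$

Since $\Theta$ is a function of $(U_i)_{i\ge1}$, martingale convergence gives $\varepsilon(n_0,\eta)\to0$ as $n_0\to\infty$.

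**Step 4: The error in the second draw.** Start from the law in Step 1 and redraw $N$ as in Step 2. Work conditionally on $D$ and on $B=b\ge1$. For a given $\sigma$, the record is determined by $(N,U_{1:a_{b+1}})$.

The Kullback–Leibler (KL) divergence from the original to the redrawn law of this vector is a conditional mutual information. Because $N$ is independent of the $U_i$ given $\Theta$, it satisfies

$$I(N;U_{a_b+1:a_{b+1}}\mid U_{1:a_b})\le\sum_{i=a_b}^{a_{b+1}-1}I(\Theta;U_{i+1}\mid U_{1:i}).$$

Each summand is at most the expected KL loss of any predictor of $U_{i+1}$ from $U_{1:i}$. Use Laplace's rule $(n_w+1)/(i+K)$, where $n_w$ counts the value $w$ in $U_{1:i}$. We have $E[1/(n_w+1)\mid\Theta]\le1/\{(i+1)\Theta(w)\}$. By Jensen's inequality, the loss is at most $\log\{(i+K)/(i+1)\}\le K/(i+1)$.

There are at most $2\eta d$ summands, each with $i\ge b\eta d$. So the divergence is at most $2K/b$, and Pinsker's inequality bounds the distance by $\sqrt{K/b}$.

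**Step 5: Conclusion.** Since $\rho>0$, we have $P(N<n_0)\to0$. By Steps 3 and 4, the distance $\delta_d$ in part (a) therefore satisfies

$$\limsup_d\delta_d\le\varepsilon(n_0,\eta)+E\min\Big(1,\sqrt{K/\lfloor\rho/\eta\rfloor}\Big).$$

The second term tends to zero with $\eta$. A diagonal choice of $\eta\to0$ and $n_0\to\infty$ proves (a).

For (b), apply Lemma S1 with $A_\sigma=\sigma(\{1,\dots,n_0\})$ and $\omega_\sigma=E[m_\Theta(\mathbf 1\mid v)\mid U_{1:n_0}]$. As $n_0\to\infty$, this converges almost surely to $m_\Theta(\mathbf 1\mid v)>0$. Hence

$$\limsup_d\|(q_d)_V-q_\infty\|\le P\big\{\min_v m_\Theta(\mathbf 1\mid v)\le t\big\}.$$

Letting $t\to0$ proves (b). ∎

*Proof of Corollary 1.* Let $\bar P_n$ be the empirical record law averaged over permutations of the auxiliaries. For symmetric $q$, its log-likelihood equals the average sample log-likelihood. By concavity, symmetrizing an arbitrary $q$ cannot lower its log-likelihood under $\bar P_n$. So $\hat q$ is a MAR fit of $\bar P_n$.

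Both $\bar P_n$ and $P_d$ are uniform within permutation orbits, of which there are $O(d^K)$. By Cauchy–Schwarz, $E\|\bar P_n-P_d\|=O(\sqrt{d^K/n})\to0$. The bound of Lemma S1 used in Step 5 now gives the result. ∎

### S2.2. Theorems 2 and 3: Limits and domination

Assumption 2 holds with

$$g_\theta(x,y)=P(x\mid\theta)\,P(y\mid x,\theta,R_Y=1),\qquad m_\theta(\mathbf 1\mid x,y)=P(R_Y=1\mid x,\theta),$$

where the latter is set to 1 if $P(x\mid\theta)=0$. Theorem 1(b) gives the limit of $\mu_{\rm MAR}$.

For MIA, fix and suppress $X=x$. Conditioning on $R_W=\mathbf 1$ reweights the law of $(Y,R_Y,\Theta,\rho)$ by $\rho^d$ and makes the $W_j$ iid from $\Theta$. The reweighted law converges in total variation to $P^*=P(\cdot\mid\rho=\rho^*)$. Extend $P^*$ by also drawing the $W_j$ iid from $\Theta$.

The reweighted conditional expectations of $YR_Y$ and $R_Y$ given $W$ then differ from those under $P^*$ by $o(1)$ in $L^1(P^*)$. By martingale convergence, they tend in probability to $E^*[YR_Y\mid\Theta]$ and $E^*[R_Y\mid\Theta]>0$. Their ratio is the inner regression of $\mu_{\rm MIA}$ and is bounded by $\max|Y|$. Bounded convergence proves Theorem 2.

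Under (L2), reweighting leaves the law of $(Y,R_Y,\Theta)$ unchanged, so the same argument shows that the two limits agree. Under (L1), the limit of $\mu_{\rm MAR}$ is $E[Y\mid X]$ by iterated expectations.

For strictness, take Example 1. It satisfies (L1), since $\Theta=\mathrm{Bern}(Z)$ determines $Z$. Let $E_d$ denote expectation given $R_W=\mathbf 1$, under which $Z$ has density proportional to $z^d$. With $\pi=Z/(1+Z)\in[1/5,1]$,

$$0\le\tfrac34-\mu_{\rm MIA}=E_d\left[\frac{E_d[\pi(\frac34-Z)\mid W]}{E_d[\pi\mid W]}\right]\le5E_d\big[\tfrac34-Z\big]\to0.\qquad∎$$

### S2.3. Theorem 4: The upper bound

Constants $C$ depend only on $c$ and $k$. By Assumption 3, $V$ has at most $1/c$ values and patterns, $\mathcal Z$ is bounded, and (2) holds. Let $\nu$ be the law of $Z$, and put $\theta_z(w_r)=\prod_{j:r_j=1}\theta_{j,z}(w_j)$.

Let $\tilde W$ be the completion of $W_{\rm obs}$ drawn from $q(w\mid W_{\rm obs})$. The main step shows that this imputation preserves the trait, although $q$ is unrestricted.

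**Lemma S2 (Imputation preserves the trait).** There is a map $\hat z$ from full auxiliary vectors to $\mathcal Z$ such that $E|\hat z(\tilde W)-Z|^2\le C/d$.

*Proof.* **Step 1: An information bound.** Let $\mathbb Q$ be the law of $(Z,R_W,\tilde W)$. Under a second law $\mathbb Q_0$, let $(Z,R_W)$ have the same distribution, and let $\tilde W\sim q_W$ be independent of it. Then

$$\mathrm{KL}(\mathbb Q\|\mathbb Q_0)=E\log\frac{\theta_Z(W_{\rm obs})}{q(W_{\rm obs})}\le E\log\frac{g_Z(V_S)\theta_Z(W_{\rm obs})}{q(V_S,W_{\rm obs})},$$

since the difference between the two expectations is an average KL divergence. Because $q$ maximizes the likelihood, the right side can only increase if $q$ is replaced by the mixture $\int g_z(v)\theta_z(w)\,d\nu(z)$.

Let $\alpha(z)$ be the $\nu$-mass of the closed ball of radius $d^{-1/2}$ about $z$. Restrict the mixture to the ball about $Z$ and apply Jensen's inequality. Within that ball, each of the $d+1$ factors contributes KL divergence at most $c^{-3}/d$. Hence

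$$\mathrm{KL}(\mathbb Q\|\mathbb Q_0)\le E\log\{1/\alpha(Z)\}+C. \tag{S1}$$

Partition $\mathbb R^k$ into cubes of diameter $d^{-1/2}$. On each cube, $\alpha$ is at least the cube's mass, so $\int d\nu/\alpha\le1$ over that cube. Thus the expectation in (S1) is finite. Summing over cubes also gives, for each $\beta>0$,

$$\sup_t\int e^{-\beta d|z-t|^2}\,\frac{d\nu(z)}{\alpha(z)}\le C_\beta. \tag{S2}$$

**Step 2: Two exponential bounds.** Let $\mathcal N$ be a maximal $d^{-1/2}$-separated subset of $\mathcal Z$, and let $z_0\in\mathcal N$ be nearest to $Z$. Let $e(w_j)$ be the indicator vector of $w_j$. Define $\hat z(w)$ as a minimizer of $\sum_j|e(w_j)-\theta_{j,t}|^2$ over $t\in\mathcal N$, and write $\hat z=\hat z(\tilde W)$. Put $\Delta(t)=d|Z-t|^2$ and

$$H(t)=\sum_j\frac{R_j}{\rho_j(Z)}\Big\{|e(\tilde W_j)-\theta_{j,z_0}|^2-|e(\tilde W_j)-\theta_{j,t}|^2\Big\}.$$

Each summand is bounded in absolute value by $C|z_0-t|$, and $d|z_0-t|^2\le2\Delta(t)+2$. The summands are independent in two situations:

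- Under $\mathbb Q$, given $Z$, for fixed $t$. Only observed values enter $H(t)$, and its mean is $\sum_j\{|\theta_{j,Z}-\theta_{j,z_0}|^2-|\theta_{j,Z}-\theta_{j,t}|^2\}\le c^{-2}-c\Delta(t)$.
- Under $\mathbb Q_0$, given $(Z,\tilde W)$, for $t=\hat z$. The mean is nonnegative by the definition of $\hat z$.

In both cases, Hoeffding's lemma bounds the centered log moment generating function at $\pm\lambda$ by $C_0\lambda^2\{\Delta(t)+1\}$, with $C_0$ depending only on $c$. Choose $\lambda=c/(5C_0)$ and $\beta=c\lambda/5$. Writing $E_0$ for expectation under $\mathbb Q_0$, we get

$$E[e^{\lambda H(t)}\mid Z]\le Ce^{-4\beta\Delta(t)},\qquad E_0[e^{-\lambda H(\hat z)}\mid Z,\tilde W]\le Ce^{\beta\Delta(\hat z)}. \tag{S3}$$

**Step 3: Combining the bounds.** By Jensen's inequality, the first part of (S3), and the separation of $\mathcal N$,

$$E[\lambda H(\hat z)+3\beta\Delta(\hat z)]\le\log E\sum_{t\in\mathcal N}Ce^{-\beta\Delta(t)}\le C. \tag{S4}$$

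Let $F=-\lambda H(\hat z)-2\beta\Delta(\hat z)+\log\{1/\alpha(Z)\}$. Under $\mathbb Q_0$, $\hat z$ is independent of $Z$, so (S2) and (S3) give $E_0e^F\le C$. Now use (S1) in the entropy inequality $EF\le\mathrm{KL}(\mathbb Q\|\mathbb Q_0)+\log E_0e^F$. The terms in $\alpha$ cancel, leaving

$$E[-\lambda H(\hat z)-2\beta\Delta(\hat z)]\le C.$$

Adding (S4) gives $\beta E\Delta(\hat z)\le C$. ∎

*Proof of Theorem 4.* **Step 1: An exact identity.** Write $g=g_Z$, $\pi=\pi_Z$ and $\hat g(v)=q(v\mid W_{\rm obs})$. For a function $\psi(v,w)$, put $\tilde\psi(v)=\sum_w\psi(v,w)q(w\mid W_{\rm obs})$. For a positive mass function $h$ and any vector $\phi$ indexed by $v$, define

$$\Psi(h,\phi)=\sum_s\pi(s)\sum_{v_s}\frac{g(v_s)\,\phi(v_s)}{h(v_s)},$$

where $\phi(v_s)$ is a marginal sum. Multiply (2) by $\psi(v,w)q(w)$ and sum over $(v,w)$. The left side becomes $E[\tilde\psi(V_S)/\hat g(V_S)]$. Conditioning on $(Z,R_W,W_{\rm obs})$ gives

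$$E\,\Psi(\hat g,\tilde\psi)=\sum_{v,w}\psi(v,w)\,q(w). \tag{S5}$$

**Step 2: Accuracy of $\hat g$.** Take $\psi=g_{\hat z(w)}(v)$, and write $\tilde g$ for $\tilde\psi$. This is a mass function with entries at least $c$. By Lemma S2 and Jensen's inequality, $E|\tilde g-g|^2\le C/d$. Identity (S5) becomes

$$E\sum_s\pi(s)\sum_{v_s}\frac{(g-\hat g)(\tilde g-\hat g)}{\hat g}(v_s)=0.$$

For $a,b\in[c,1]$ and $u\in(0,1]$,

$$\frac{(a-u)(b-u)}{u}\ge\frac c2\,\frac{(a-u)^2}{u}-\frac{(a-b)^2}{c}.$$

When $u\le c/2$, this follows from $b-u\ge c/2$ and $0<a-u\le1$. Otherwise it follows from $2(a-u)(b-u)\ge(a-u)^2-(a-b)^2$. Apply it to every term and use $\pi(\mathbf 1)\ge c$. With $\chi=\sum_v\{g(v)-\hat g(v)\}^2/\hat g(v)$, we obtain $E\chi\le C/d$.

**Step 3: The bias is of second order.** Let $f(v)$ be the indicator of a set of values. For vectors $\phi$ summing to zero, put

$$G(h,\phi)=\Psi(h,fh+\phi)-\sum_vf(v)g(v),$$

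so that $G(g,\phi)=0$. The derivative of $h\mapsto\Psi(h,\phi)$ at $g$, in a direction $\xi$ summing to zero, is $-\langle\phi,\xi\rangle$, where

$$\langle\phi,\xi\rangle=\sum_s\pi(s)\sum_{v_s}\phi(v_s)\xi(v_s)/g(v_s).$$

This is an inner product with $\langle\xi,\xi\rangle\ge c|\xi|^2$. So there is a unique $\phi_Z$, summing to zero, for which $h\mapsto G(h,\phi_Z)$ has zero derivative at $g$ along the simplex. It is a smooth function of $(g,\pi)$ on the compact convex set where $g\ge c$ and $\pi(\mathbf 1)\ge c$. Hence $\phi_z$ is bounded by $C$ and $C$-Lipschitz in $z$.

Let $\tilde\phi=\sum_w\phi_{\hat z(w)}\,q(w\mid W_{\rm obs})$. Lemma S2 gives $E|\tilde\phi-\phi_Z|^2\le C/d$. Applying (S5) to $\psi=f(v)q(v\mid w)+\phi_{\hat z(w)}(v)$ gives

$$E_qf-E_pf=E\,G(\hat g,\tilde\phi).$$

If $\min\hat g\ge c/2$, Taylor's theorem and linearity of $\Psi$ in its second argument give

$$|G(\hat g,\tilde\phi)|\le C|\hat g-g|^2+C|\hat g-g|\,|\tilde\phi-\phi_Z|.$$

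Otherwise $\chi\ge c^2/(4\min\hat g)$, so $|G(\hat g,\tilde\phi)|\le C/\min\hat g\le C\chi$. Since $|\hat g-g|^2\le\chi$, in both cases $|G|\le C(\chi+|\tilde\phi-\phi_Z|^2)$.

Taking expectations and maximizing over $f$ yields $\|q_V-p_V\|\le C/d$. The bound for conditional means follows because $p(x)\ge c$. ∎

### S2.4. Proposition 1: The lower bound

The derivation of (S5) used only (2) and the independence of $V$, $S$ and $(W,R_W)$ given $Z$. It therefore applies here. Write $\pi=\gamma/(1+\gamma)$. Taking $\psi=y\,q(y\mid w)$ gives

$$\mu_{\rm MAR}-E[Y]=E[(1-\pi)(\hat\gamma-\gamma)].$$

Taking $\psi=(2y-1)\,q(Y=0\mid w)$ gives $E[\pi(\gamma-\hat\gamma)/\hat\gamma]=0$. Adding these two equations proves the identity. The inequality holds because $(1+\gamma)\hat\gamma\le2$ and $\hat\gamma$ is a function of $(R_W,W_{\rm obs})$.

In Example 1, $\gamma=Z$, and $\hat\gamma$ is a function of at most $2d$ independent $\mathrm{Bern}(Z)$ draws. Their Fisher information is at most $32d/3$. The density $4\cos^2\{2\pi(z-\frac12)\}$ on $[1/4,3/4]$, with $\pi$ now the usual constant, vanishes at the endpoints and has Fisher information $16\pi^2$.

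The van Trees inequality [14] bounds the Bayes squared error under this prior from below by the reciprocal of the sum of these two informations. This prior is at most twice the uniform density. So the bias is at least $\frac14(32d/3+16\pi^2)^{-1}\ge1/(43d+632)$. ∎

### S2.5. Proposition 2: Recovering the cause of missingness is not enough

The construction uses parity secret sharing. Let $Z\sim\mathrm{Bern}(1/2)$. Divide the auxiliaries into blocks 0 and 1, each containing $2^\ell$ groups of $\ell$ bits. Given $Z$, generate the following independently:

- each group, uniformly among the strings of parity $Z$;
- each $R_j$, with success probability $3/4$ in block $Z$ and $1/4$ in block $1-Z$;
- $Y$ and $R_Y$, each from $\mathrm{Bern}(1/4+Z/2)$.

Then $E[Y]=P(R_Y=1)=1/2$ and $E[Y\mid R_Y=1]=5/8$. With probability at least $1-\exp\{-(3/2)^\ell\}$, some group is fully observed and reveals $Z$. Since $R$ is independent of $L$ given $Z$, this proves property 1.

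Now modify the DGM so that the groups in block $b$ always have parity $b$. A partly observed group is uniform under either parity. So the two record laws differ only when block $1-Z$ contains a fully observed group, which has probability at most $2^\ell4^{-\ell}=2^{-\ell}$.

In the modified DGM, $W$ is independent of $(Y,R)$. Its record law is therefore also produced by the following MAR pair. Keep the modified law of $W$, and draw $Y\sim\mathrm{Bern}(5/8)$ and $R_Y\sim\mathrm{Bern}(1/2)$ independently. Then draw $R_W$ from its true conditional law given $(R_Y,R_YY)$.

Lemma S1, with a single mechanism, $A_\sigma=\emptyset$ and $\omega_\sigma=t=1/2$, gives $|\mu_{\rm MAR}-5/8|\le2\sqrt{2^{1-\ell}}\to0$. ∎
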